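# Beyond $p=\infty$: an $\ell^{2/3}$ rate for a weighted Kaczmarz method on systems with independent rows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Ax=b$ consist of $m$ linearly independent equations with rows of length 1. The condition numbers $K_s=m^{1/2-1/s}\sup_y\|y\|_{\ell^s}/\|A^Ty\|_{\ell^2}$ increase with $s$. Steinerberger's weighted Kaczmarz method with exponent $p$ halves the error in $O(mK_s^2)$ steps, where $s=(p+2)/(p+1)$, so its scale ends at $s=1$. We show that momentum allows one to go below 1. An accelerated Kaczmarz method that learns its weights from residuals solves the system in $mK_{2/3}$ row operations, up to factors polylogarithmic in $m$, $K_2$, the accuracy and the failure probability. This includes the cost of learning, and no other fixed weights give the accelerated iteration an essentially better guarantee. For an explicitly given positive definite matrix with unit diagonal, $m^2K_{2/5}$ arithmetic operations suffice, up to the same kind of factors.

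## 1. Introduction

Let $A\in\mathbb R^{m\times n}$, $2\le m\le n$, have linearly independent rows $a_1,\dots,a_m$ of length 1. The main case is that of an invertible square matrix. Let $x$ be the solution of least norm of
$$Ax=b.$$
How often does one have to look at a row in order to find $x$? The Kaczmarz method [13] repeatedly projects onto a single equation,
$$x_{k+1}=x_k-(\langle a_i,x_k\rangle-b_i)\,a_i.$$
Strohmer & Vershynin [21] proved exponential convergence when $i$ is uniformly random. Steinerberger [19] chose $i$ with probability proportional to $|\langle a_i,x_k\rangle-b_i|^p$ and showed that the expected squared error contracts at each step by the factor $1-\inf J_p$, where
$$J_p(z)=\frac{\|Az\|_{p+2}^{p+2}}{\|Az\|_p^p\,\|z\|_2^2}$$
and $z$ ranges over the row space. His point is that good weights replace the $\ell^2$ geometry of singular values by a more favorable one. We ask how far this can be taken.

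These results fit on one scale. Write $Q=AA^T$ and $\|y\|_Q=\langle y,Qy\rangle^{1/2}=\|A^Ty\|_2$, and define
$$K_s=m^{\frac12-\frac1s}\,\sup_{y\neq0}\frac{\|y\|_s}{\|y\|_Q},\qquad 0<s\le2.$$
Then $K_2=1/\sigma_{\min}(A)$. The inequality of power means shows that $K_s$ is nondecreasing in $s$, and testing with random signs gives $K_s\ge1$. For small $s$, a near dependence among the rows counts for little unless it involves many rows.

Let $s=(p+2)/(p+1)$. For $z=A^Ty$ we have $\|z\|_2^2\le\|y\|_s\|Az\|_{p+2}$, and Hölder's inequality gives
$$J_p(z)\ge m^{-\frac2{p+2}}\frac{\|Az\|_{p+2}^2}{\|z\|_2^2}\ge\frac1{mK_s^2}.$$
The resulting bounds on the number of steps needed to halve the error are as follows.

| Method | Steps |
|---|---|
| uniform sampling [21] | $mK_2^2$ |
| weighted sampling [19] | $mK_s^2$, $\;1<s<2$ |
| maximal correction, $p=\infty$ [18] | $mK_1^2$ |
| uniform sampling with momentum [14, 15] | $mK_2$ |
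| this paper, up to logarithms | $mK_{2/3}$ |

There are good reasons to expect the scale to stop at $s=1$. Below 1, $\ell^s$ is not a norm and is not dual to any norm of the residual. Moreover, no ordering of the projections improves on $mK_1^2$ for all right-hand sides (§3.3). We show that with momentum the scale nevertheless continues to $s=2/3$.

## 2. Results

### 2.1. The Algorithm

Weighted sampling uses a large residual as a reason to visit an equation once. We use it as a reason to visit that equation more often from then on. Each row carries a weight $\lambda_i$, and $\Lambda=\operatorname{diag}(\lambda_i)$. We make a limited attempt to solve $\Lambda Ax=g$ for a random right-hand side $g$ and look at where the residual remains.

One step of Tikhonov regularization leaves the residual $(I+\Lambda Q\Lambda)^{-1}g$. Computing it takes about $\sum\lambda_i$ row operations, however badly $A$ is conditioned. We use logarithmically many such steps.

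> **Input:** an exponent $0\le\alpha\le1$ and an initial weight $t\ge1$. The basic choice is $\alpha=t=1$.
>
> **Learning the weights.** Let $\ell$ be the least even integer with $2^\ell\ge4m$. Set $\lambda_i=t$ and repeat the following round.
>
> 1. For several standard Gaussian vectors $g\in\mathbb R^m$, compute $z\approx(I+\Lambda Q\Lambda)^{-\ell/2}g$. Let $\hat\rho_i$ be the average of the values $z_i^2$.
> 2. If $\sum\hat\rho_i\le1/2$, stop.
> 3. Sort the rows by decreasing $\hat\rho_i/\lambda_i^\alpha$. Mark the shortest initial segment that carries at least half of $\sum\hat\rho_i$.
> 4. Multiply the weight of each marked row by $e^{1/(12\ell)}$.
>
> **Solving the system.** Put $\pi_i=\lambda_i/\sum\lambda_j$, $\tau=(\sqrt{2\ell}\sum\lambda_j)^{-1}$ and $x_0=v_0=0$. At step $k$, draw $i$ with probability $\pi_i$ and set
> $$\bar x=\frac{x_k+\tau v_k}{1+\tau},\qquad r=\langle a_i,\bar x\rangle-b_i,$$
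> $$x_{k+1}=\bar x-ra_i,\qquad v_{k+1}=\frac{\tau x_k+v_k}{1+\tau}-\frac{\pi_i}{\tau}\,ra_i.\tag{1}$$

Step 1 is carried out by an iteration of the same type as (1). The number of Gaussian vectors and the accuracy are specified in §4.2. No information about the spectrum of $A$ or about $K_s$ is needed, and only $O(n)$ numbers are stored besides $A$.

### 2.2. The Result

A *row operation* reads one row and takes time proportional to the number of its nonzero entries. We discard zero columns and work in exact arithmetic. Throughout, $0<\delta,\varepsilon<1$, the letters $c,C$ denote absolute positive constants, and
$$L=\log(2mK_2/\delta).$$

**Theorem 1.** *Let $A$ have linearly independent rows of length 1, and let $\alpha=t=1$. With probability at least $1-\delta$, the learning phase stops after at most $CL^8\,mK_{2/3}$ row operations, and for every $b$ the resulting iteration (1) satisfies*
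$$\mathbb E\|x_k-x\|_2^2\le2\left(1-\frac{c}{L^{5/2}\,mK_{2/3}}\right)^k\|x\|_2^2.$$

Since $1\le K_{2/3}\le K_1\le K_2$, this is never worse, up to logarithms, than any other entry of the table. It can be better than all of them by a factor of nearly $m$ (§3.1). We have not optimized the powers of $L$ and make no claim about practical performance.

Independence of the rows is needed. Overdetermined problems can be treated by acting on columns instead: minimizing $\|A^Ty-f\|_2$ amounts to solving $Qy=Af$, and the proof produces vectors $y_k$ with $x_k=A^Ty_k$.

The definition of $K_s$ involves only $Q$, so it makes sense for any positive definite matrix with unit diagonal. If the entries of $Q$ are given, the frequently visited equations can be made cheaper than the others, and the exponent drops further.

**Theorem 2.** *Let $Q\in\mathbb R^{m\times m}$ be an explicitly given positive definite matrix with unit diagonal, and let $y=Q^{-1}b$. With probability at least $1-\delta$, one can find $\hat y$ with $\|\hat y-y\|_Q\le\varepsilon\|y\|_Q$ in*
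$$CL^{10}\,m^2K_{2/5}\,\log(2/\varepsilon)$$
*arithmetic operations.*

Thus a dense positive definite system with polynomial condition number can be solved in nearly linear time whenever $K_{2/5}$ is polylogarithmic.

### 2.3. The case $s\to0$

As $s\to0$, the quantity $\|y\|_s^s$ counts nonzero entries. This suggests that a few entries of $y$ should be allowed to have any size. Let $y_{>q}$ be the vector $y$ with its $q$ entries of largest modulus replaced by 0. Let $\omega\le3$ be such that positive definite $q\times q$ matrices can be inverted in $O(q^\omega)$ operations.

**Theorem 3.** *Let $Q$ be as in Theorem 2, with $\operatorname{nnz}(Q)$ nonzero entries. Suppose we are given $\Gamma\ge\|Q\|$ and $K\ge1$ such that, for some $q\ge1$,*
$$\|y_{>q}\|_2\le K\|y\|_Q\qquad\text{for all }y\in\mathbb R^m.$$
*Then, with probability at least $1-\delta$, the accuracy of Theorem 2 can be reached in*
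$$O\Big(\big[(\operatorname{nnz}(Q)+q^2)K\sqrt\Gamma+q^\omega\big]L^{C}\log(2/\varepsilon)\Big)$$
*arithmetic operations.*

The usual bound for conjugate gradients has $K_2$ in place of $K$. The theorem says that small eigenvalues can be ignored if the corresponding vectors are concentrated on few coordinates. Neither $q$ nor these coordinates need to be known, and the coordinates may depend on the vector.

### 2.4. Related Results

The iteration (1) is not new. It is accelerated coordinate descent with nonuniform sampling, due to Allen-Zhu, Qu, Richtárik & Yuan [2] and Nesterov & Stich [17], following Lee & Sidford [14]. Hanzely & Richtárik [11] analyze arbitrary probabilities. For rows of length 1, the probabilities recommended in [2, 17] are uniform and give $mK_2$. Our contribution is to find nearly optimal probabilities at essentially the cost of using them.

Without momentum, the best probabilities solve a semidefinite program, see Dai, Soltanalian & Pelckmans [5] and Gower & Richtárik [10]. Gower, Molitor, Moorman & Needell [9] note that this program is often harder than the linear system. Jambulapati et al. [12] compute diagonal scalings that nearly minimize the usual condition number. That objective does not see the gain obtained here, since $\Lambda Q\Lambda$ always has condition number at least $K_2^2$.

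For dense square systems, restarting the matrix game solver of Carmon, Jin, Sidford & Tian [4] gives about $n^2K_1$ operations, which Theorem 1 improves to about $n^2K_{2/3}$. Dereziński & Sidford [6] obtain fast solvers when a few singular values are much *larger* than the rest. Their bounds depend only on the singular values and are incomparable with ours.

The learning phase borrows three ideas. Locating difficult unknowns by relaxing a random vector is Brandt's compatible relaxation [3]. Step 3 is Dörfler's marking rule [8], and we bound its cost by comparison with a good set, in the spirit of Stevenson [20]. Traces of logarithmic matrix powers are used to filter outliers by Diakonikolas, Kane, Kongsgaard, Li & Tian [7]. The mere existence of good weights is an instance of Maurey's factorization theorem [16]; Tropp [22] computes the related Pietsch factorization by convex optimization.

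## 3. Examples

From now on, exponents $\alpha>0$ and $s<2$ are linked by
$$\frac1s=\frac12+\frac1\alpha.$$
Thus $\alpha=2,\,1,\,1/2$ correspond to $s=1,\,2/3,\,2/5$. For positive weights, Hölder's inequality gives
$$\|y\|_s\le\|\lambda\|_\alpha\,\|\Lambda^{-1}y\|_2,\tag{2}$$
with equality when $y_i^2/\lambda_i^2$ is proportional to $\lambda_i^\alpha$.

### 3.1. A simple matrix

Let $m=n=2N$. Arrange the rows in $N$ pairs lying in orthogonal planes, where the $j$-th pair has inner product $1-\epsilon_j^2$ and $0<\epsilon_j\le1$. The $j$-th block of $Q$ has smallest eigenvalue $\epsilon_j^2$, with eigenvector $(1,-1)$. By (2) and its equality case,
$$K_s=\Big(\frac1N\sum_{j=1}^N\epsilon_j^{-\alpha}\Big)^{1/\alpha}.$$
Take $\epsilon_j=j/N$, which imitates uniformly random angles. Then
$$K_2\asymp n,\qquad K_1\asymp\sqrt n,\qquad K_{2/3}\asymp\log n.$$
The table gives $n^3$ steps for uniform sampling, and $n^2$ steps for maximal correction or for uniform sampling with momentum. Theorem 1 gives $n(\log n)^{C}$, the cost of polylogarithmically many passes over the matrix.

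The block structure is not needed. Replacing $A$ by $AV$ and normalizing the rows changes each $K_s$ by at most the condition number of $V$.

### 3.2. Random matrices

Let $A$ be square, $H=(A^T)^{-1}$ and $\alpha<1$. Since $s<1$,
$$\|Hz\|_s^s\le\sum_j|z_j|^s\|He_j\|_s^s,$$
and Hölder's inequality gives $K_s^\alpha\le m^{-1}\sum_j\|He_j\|_s^\alpha$.

Now suppose $A$ is random, is indexed by a box in $\mathbb Z^d$, and satisfies
$$\mathbb E|H_{ij}|^\alpha\le C_0e^{-c_0|i-j|}.$$
Aizenman & Molchanov [1] prove such a bound for the Anderson model with a uniformly distributed potential, for each $\alpha<1$ and sufficiently strong disorder. Minkowski's inequality in $L^{\alpha/s}$ then bounds $\mathbb EK_s^\alpha$ independently of $m$. Since $mK_{2/3}\le m^{1/\alpha}K_s$, Theorem 1 needs $m^{1/\alpha}$ row operations, up to logarithms, with probability $0.99$. This approaches linear cost as $\alpha\to1$, and the algorithm makes no use of the lattice.

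### 3.3. Can the bound be improved?

Let $D_\pi=\operatorname{diag}(\pi_i)$. For arbitrary positive probabilities $\pi$, the iteration (1) has the guaranteed rate $1-\tau$ whenever $\tau\le\sigma_{\min}(D_\pi A)$, see §4.1.

**Proposition.** *Let $A$ have linearly independent rows of length 1.*

*(i) There is a right-hand side for which every sequence of Kaczmarz projections starting at $0$ needs at least $mK_1^2/4$ steps to halve the error.*

*(ii) The best guaranteed rate of (1) satisfies*
$$\frac{0.71}{mK_{2/3}}\le\sup_\pi\sigma_{\min}(D_\pi A)\le\frac1{mK_{2/3}}.$$

So for every such matrix, the learned probabilities optimize this guarantee up to a factor $CL^{5/2}$. Part (ii) is not a lower bound for arbitrary algorithms.

There is also an obstacle to lowering the exponents by other means. Take any $N\times N$ matrix $Q$ with unit diagonal and smallest eigenvalue $\sigma^2>0$, and pad it with an identity block to size $m=\lceil N\sigma^{-\alpha}\rceil$. By (2), the padded matrix has $K_s\le2^{1/\alpha}$. A version of Theorem 2 with $s<2/5$ would therefore solve every dense positive definite system in about $N^2\operatorname{cond}(Q)^\alpha$ operations with $\alpha<1/2$. This would improve the square-root law of conjugate gradients in general.

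## 4. Proofs

### 4.1. The accelerated iteration

The convergence estimate in the first lemma is known [2, 17]. We include its proof because the operation counts use the exact form of the iteration.

Let $P\succeq\sigma^2I$, and put $w_i=\sqrt{P_{ii}}$, $W=\sum w_i$ and $\tau=\sigma/W\le1/m$. To solve $Pu^*=f$, start from $u=v=0$. In each step, draw $i$ with probability $w_i/W$ and set
$$\bar u=\frac{u+\tau v}{1+\tau},\qquad\bar v=\frac{\tau u+v}{1+\tau},\qquad r=(P\bar u-f)_i,$$
$$u^+=\bar u-\frac r{w_i^2}e_i,\qquad v^+=\bar v-\frac r{\sigma w_i}e_i.$$

**Lemma 1.** *We have $\mathbb E\|u_k-u^*\|_P^2\le2(1-\tau)^k\|u^*\|_P^2$. For $0<\zeta,\gamma<1$, with probability at least $1-\gamma$ one obtains $\|u_k-u^*\|_P\le\zeta\|u^*\|_P$ at the following cost:*

*(a) $C\sigma^{-1}W\log(2/(\zeta\gamma))$ row operations, if $P$ is $\Lambda AA^T\Lambda$ or $I+\Lambda AA^T\Lambda$;*

*(b) $C\sigma^{-1}(\sum\sqrt{w_i})^2\log(2/(\zeta\gamma))$ arithmetic operations, if $P$ is given explicitly.*

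*Proof.* Let $F(u)=\frac12\|u-u^*\|_P^2$ and $V=F(u)+\frac{\sigma^2}2\|v-u^*\|_2^2$. We have $F(u^+)=F(\bar u)-r^2/(2w_i^2)$. The same term appears with the opposite sign when $\frac{\sigma^2}2\|v^+-u^*\|_2^2$ is expanded, so
$$\mathbb EV^+=F(\bar u)+\frac{\sigma^2}2\|\bar v-u^*\|_2^2-\tau\langle\nabla F(\bar u),\bar v-u^*\rangle.$$
Now $\bar v=(1-\tau)v+\tau\bar u$ and $\tau(v-\bar u)=\bar u-u$. The last term therefore equals
$$\tau\langle\nabla F(\bar u),u^*-\bar u\rangle+(1-\tau)\langle\nabla F(\bar u),u-\bar u\rangle,$$
which by strong convexity is at most
$$-F(\bar u)-\frac{\tau\sigma^2}2\|\bar u-u^*\|_2^2+(1-\tau)F(u).$$
Convexity of $\|\cdot\|_2^2$, applied to $\bar v$, now gives $\mathbb EV^+\le(1-\tau)V$. Initially $V\le\|u^*\|_P^2$, which proves the first claim. By Markov's inequality, $k=\lceil\tau^{-1}\log(4/(\zeta^2\gamma))\rceil$ steps give accuracy $\zeta$ with probability at least $1-\gamma/2$.

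Passing from $(u,v)$ to $(\bar u,\bar v)$ preserves $u+v$ and multiplies $u-v$ by $\beta=(1-\tau)/(1+\tau)$. As in [14], we store the two vectors $u+v$ and $\beta^{-k}(u-v)$. A step changes only their $i$-th coordinates. It remains to evaluate $(P\xi)_i$ for each of these two vectors $\xi$.

In case (a), we maintain $A^T\Lambda\xi$. Both evaluation and update then touch only row $i$.

In case (b), order the indices so that $w_1\ge\dots\ge w_m$, and maintain the partial sums $\sum_{j>i}P_{ij}\xi_j$. Evaluating $(P\xi)_i$ requires $i$ further terms. Changing $\xi_i$ affects only the partial sums with index below $i$. A step at index $i$ thus costs $O(i)$.

Since $\sum_i iw_i\le(\sum_i\sqrt{w_i})^2$, the sum of the $k$ sampled indices has mean at most
$$\mu=2\sigma^{-1}\Big(\sum\sqrt{w_i}\Big)^2\log\frac4{\zeta^2\gamma}\ \ge\ m^2\log\frac4\gamma.$$
The indices are independent and at most $m$. By Chernoff's bound, their sum exceeds $6\mu$ with probability at most $2^{-6\mu/m}\le\gamma/2$. $\square$

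Take $P=\Lambda Q\Lambda$ and $f=\Lambda b$, and multiply the iteration by $A^T\Lambda$. The result is (1), with $\|u_k-u^*\|_P=\|x_k-x\|_2$. The choice $\Lambda=D_\pi$ gives the guarantee quoted in §3.3.

### 4.2. Learning the weights

For the weights of the current round, write
$$M=\Lambda Q\Lambda,\qquad G=(I+M)^{-1},\qquad\rho_i=(G^\ell)_{ii},\qquad T=\operatorname{tr}G^\ell,\qquad\hat T=\sum\hat\rho_i.$$
The $i$-th coordinate of $z=G^{\ell/2}g$ is a centered Gaussian with variance $\rho_i$. We call the round *accurate* if
$$\sum_i|\hat\rho_i-\rho_i|\le\frac1{50}\max\Big(T,\frac14\Big).\tag{3}$$

We now specify Step 1. In round $j$, use $N_j=\lceil C\log(2mj/\delta)\rceil$ Gaussian vectors. Carry out each multiplication by $G$ by solving a system with matrix $P=I+M$, to relative accuracy $\zeta=1/(2400\ell m)$ in the $P$-norm and with failure probability $\delta/(8j^2N_j\ell)$.

**Lemma 2.** *With probability at least $1-\delta/2$, all these solves succeed and all rounds are accurate.*

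*Proof.* Condition on the earlier rounds. By the tail bound for $\chi^2$ variables, the following holds with probability at least $1-\delta/(8j^2)$: for every $i$ the average of the exact values $z_i^2$ is within one percent of $\rho_i$, and the average of $\|g\|_2^2$ is at most $2m$.

Since $P\succeq I$, a successful solve returns $Gf$ with Euclidean error at most $\zeta\|f\|_2$. Since $\|G\|\le1$, the computed vector $\tilde z$ satisfies
$$\|\tilde z-z\|_2\le\big((1+\zeta)^{\ell/2}-1\big)\|g\|_2\le\ell\zeta\|g\|_2.$$
Hence $\sum_i|\tilde z_i^2-z_i^2|\le3\ell\zeta\|g\|_2^2$. After averaging, the total error is at most $T/100+1/400$, which gives (3). Round $j$ fails with probability at most $\delta/(4j^2)$, and these probabilities sum to less than $\delta/2$. $\square$

The next lemma is the main step. Its hypothesis covers all three theorems.

**Lemma 3.** *Suppose $B>0$ is such that*
$$\sum_i\min\Big(\frac{y_i^2}{\lambda_i^2},\,h\lambda_i^\alpha\Big)\le\frac{\|y\|_Q^2+hB}{100}\tag{4}$$
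*for all $y\in\mathbb R^m$, all $h>0$ and all weights $\lambda_i\ge t$. If all rounds are accurate, then:*

*(a) every marked set $S$ satisfies $\sum_{i\in S}\lambda_i^\alpha\le2B$;*

*(b) the learning phase stops after at most $C\ell L^2$ rounds;*

*(c) the final weights satisfy $\Lambda Q\Lambda\succeq I/(2\ell)$.*

*In particular, $\sum_i\lambda_i^\alpha\le mt^\alpha+CL^2B$ at all times.*

*Proof.* If a round stops, then (3) gives $T\le0.52$. Therefore
$$e^{-\ell\lambda_{\min}(M)}\le(1+\lambda_{\min}(M))^{-\ell}\le T<e^{-1/2},$$
which proves (c).

Now consider a round that does not stop. By (3) we have $T\ge1/4$, so the error in (3) is at most $T/50$, and $0.98\,T\le\hat T\le1.02\,T$.

*The marked set is cheap.* An eigenvalue $\nu$ of $M$ contributes $\nu(1+\nu)^{-\ell}$ to $\operatorname{tr}(MG^\ell)$. This is at most $(1+\nu)^{-\ell}$ if $\nu\le1$, and at most $2^{-\ell}$ if $\nu\ge1$. For $z=G^{\ell/2}g$ with a standard Gaussian $g$, it follows that
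$$\mathbb E\|\Lambda z\|_Q^2=\operatorname{tr}(MG^\ell)\le T+m2^{-\ell}\le2T.$$
Apply (4) with $y=\Lambda z$ and $h=T/B$, and take expectations:
$$\sum_i\mathbb E\min(z_i^2,h\lambda_i^\alpha)\le\frac{3T}{100}.$$
Since $\mathbb P(z_i^2\ge\rho_i)>0.3$, we obtain $\sum_i\min(\rho_i,h\lambda_i^\alpha)\le T/10$. By (3),
$$\sum_i\min(\hat\rho_i,h\lambda_i^\alpha)\le0.12\,T<\hat T/2.$$
Thus the set $U=\{i:\hat\rho_i\ge h\lambda_i^\alpha\}$ carries more than half of $\hat T$. It is an initial segment of the order used in Step 3, so it contains $S$. Consequently
$$\sum_{i\in S}\lambda_i^\alpha\le\hat T/h\le2B,$$
which proves (a).

*A potential.* Define
$$\phi(\nu)=\frac12\int_\nu^\infty\frac{du}{u(1+u)^\ell},\qquad\Phi=\operatorname{tr}\phi(M)>0.$$
All weights are at least 1, so every eigenvalue $\nu$ of $M$ is at least $K_2^{-2}$. For such $\nu$,
$$\phi(\nu)\le\frac{\log(1+1/\nu)}{2(1+\nu)^{\ell-1}}\le\frac{1+\log(1+1/\nu)}{2(1+\nu)^\ell}\le\frac L{(1+\nu)^\ell}.$$
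Summing over the eigenvalues gives
$$\Phi\le LT.\tag{5}$$

Let $\Pi$ be the coordinate projection onto $S$ and let $\eta=1/(12\ell)$. Step 4 moves $M$ along the path
$$M_\theta=e^{\theta\Pi}Me^{\theta\Pi},\qquad0\le\theta\le\eta.$$
Write $G_\theta=(I+M_\theta)^{-1}$. Since $M_\theta'=\Pi M_\theta+M_\theta\Pi$ and $2\nu\phi'(\nu)=-(1+\nu)^{-\ell}$,
$$\frac d{d\theta}\operatorname{tr}\phi(M_\theta)=-\operatorname{tr}(\Pi G_\theta^\ell).\tag{6}$$
So the potential decreases at a rate equal to the expected squared residual on the marked rows. At $\theta=0$ this rate is
$$\sum_{i\in S}\rho_i\ge\frac{\hat T}2-\frac T{50}\ge0.47\,T.$$

*The rate persists along the path.* Using $M_\theta G_\theta=I-G_\theta$, we find
$$G_\theta'=-G_\theta\Pi(I-G_\theta)-(I-G_\theta)\Pi G_\theta.$$
The possibly very large matrix $M_\theta$ no longer appears. Let $\|\cdot\|_{(r)}$ denote the Schatten $r$-norm. Since $0\preceq G_\theta\preceq I$, we have $\|G_\theta'\|_{(\ell)}\le2\|G_\theta\|_{(\ell)}$. Hölder's inequality for Schatten norms then gives
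$$\|(G_\theta^\ell)'\|_{(1)}\le\ell\,\|G_\theta\|_{(\ell)}^{\ell-1}\|G_\theta'\|_{(\ell)}\le2\ell\,\|G_\theta^\ell\|_{(1)}.$$
By Grönwall's inequality,
$$\|G_\theta^\ell-G^\ell\|_{(1)}\le(e^{2\ell\eta}-1)T<0.19\,T.$$
Hence $\operatorname{tr}(\Pi G_\theta^\ell)\ge T/4$ on the whole path. By (6), the round decreases $\Phi$ by at least $\eta T/4$.

*Counting rounds.* By (5), each round that does not stop multiplies $\Phi$ by at most $1-\eta/(4L)$. Initially $\Phi\le Lm$. On the other hand, $\Phi$ stays positive, so every such round begins with $\Phi\ge\eta T/4\ge\eta/16$. The number of these rounds is therefore at most
$$1+\frac{4L}\eta\log\frac{16Lm}\eta\le C\ell L^2,$$
which proves (b).

Finally, by (a), a round increases $\sum\lambda_i^\alpha$ by at most $2B(e^{\alpha\eta}-1)\le CB/\ell$. Together with (b), this gives the last assertion. $\square$

Since $\ell\le CL$, under the hypotheses of Lemma 3 the learning phase has $O(L^3)$ rounds and performs $O(L^5)$ solves in total. In each solve, the logarithm in Lemma 1 is $O(L)$.

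### 4.3. Proof of Theorems 1 and 2

We first verify (4) for $\alpha>0$ and $B=100^{\alpha/s}mK_s^\alpha$. Since $s/2+s/\alpha=1$,
$$\min\Big(\frac{y_i^2}{\lambda_i^2},h\lambda_i^\alpha\Big)\le\Big(\frac{y_i^2}{\lambda_i^2}\Big)^{s/2}(h\lambda_i^\alpha)^{s/\alpha}=h^{s/\alpha}|y_i|^s.$$
The weights cancel, and this is what determines the exponent $s$. Summing over $i$ and using $\|y\|_s\le m^{1/\alpha}K_s\|y\|_Q$, we bound the left side of (4) by
$$\frac1{100}(hB)^{s/\alpha}\big(\|y\|_Q^2\big)^{s/2}\le\frac{hB+\|y\|_Q^2}{100}.$$
Take $t=1$ and work on the event of Lemma 2. Since $K_s\ge1$, Lemma 3 gives
$$\sum_i\lambda_i^\alpha\le CL^2mK_s^\alpha\tag{7}$$
throughout the learning phase. For $P=I+M$, Lemma 1 applies with $\sigma=1$ and $w_i=(1+\lambda_i^2)^{1/2}\le\sqrt2\,\lambda_i$. The cost of sorting and of forming the averages is dominated by that of the solves.

For Theorem 1, let $\alpha=1$, so that $s=2/3$. By Lemma 1(a) and (7), each of the $O(L^5)$ solves takes $O(L^3mK_{2/3})$ row operations. By Lemma 3(c), Lemma 1 applies to the final matrix $P=M$ with $\sigma=(2\ell)^{-1/2}$. Its rate is
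$$\tau=\frac1{\sqrt{2\ell}\sum\lambda_i}\ge\frac c{L^{5/2}mK_{2/3}},$$
as claimed.

For Theorem 2, let $\alpha=1/2$, so that $s=2/5$. Now (7) gives
$$\Big(\sum\sqrt{\lambda_i}\Big)^2\le CL^4m^2K_{2/5}.$$
By Lemma 1(b), each solve takes $O(L^5m^2K_{2/5})$ operations, and the learning phase takes $O(L^{10}m^2K_{2/5})$. Finally, solve $Mu=\Lambda b$ by Lemma 1(b) with $\sigma=(2\ell)^{-1/2}$, $\zeta=\varepsilon$ and $\gamma=\delta/2$, and return $\hat y=\Lambda u_k$. This fits within the stated cost, and $\|\Lambda u\|_Q=\|u\|_M$ gives the stated accuracy. $\square$

### 4.4. Proof of Theorem 3

Run the learning phase with $\alpha=0$ and $t=10K$. In (4), bound the terms belonging to the $q$ largest entries of $y$ by $h$, and the others by $y_i^2/t^2$. The sum is at most $qh+\|y\|_Q^2/100$, so (4) holds with $B=100q$. By Lemmas 2 and 3, with probability at least $1-\delta$ there are $O(L^3)$ rounds, and the set $E$ of all rows marked so far always has $O(qL^3)$ elements.

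It remains to solve systems with $P=I+M$ during learning and with $P=M$ at the end. In both cases $P\succeq I/(2\ell)$. Outside $E$ the weights still equal $t$, so the principal block of $P$ on $E^c$ has norm at most $\nu=1+t^2\Gamma$.

Let $D$ be block diagonal, with blocks $P_{EE}$ and $\nu I$. Splitting $u=u_E+u_{E^c}$, we have
$$\|u\|_P^2\le2\|u_E\|_P^2+2\|u_{E^c}\|_P^2\le2\|u\|_D^2$$
and
$$\|u\|_D^2=\|u-u_{E^c}\|_P^2+\nu\|u_{E^c}\|_2^2\le2\|u\|_P^2+3\nu\|u\|_2^2\le(2+6\ell\nu)\|u\|_P^2.$$
Conjugate gradients with preconditioner $D$ therefore reaches relative accuracy $\zeta$ in $O(K\sqrt{\ell\Gamma}\log(2/\zeta))$ iterations. After inverting $P_{EE}$ in $O(|E|^\omega)$ operations, each iteration costs $O(\operatorname{nnz}(Q)+|E|^2)$. There are $O(L^5)$ solves, and the result follows. $\square$

### 4.5. Proof of the Proposition

(i) Let $\kappa=\sqrt m\,K_1$. This is the norm of $Q^{-1/2}$ from $\ell^2$ to $\ell^1$, and hence also its norm from $\ell^\infty$ to $\ell^2$. Choose $b$ with $\|b\|_\infty=1/\kappa$ and $\|Q^{-1/2}b\|_2=1$. Then $x=A^TQ^{-1}b$ has length 1.

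By the Pythagorean theorem, the lengths $r_j$ of the projection steps starting from $0$ satisfy $\sum r_j^2\le1$. Step $j$ changes the inner product of the iterate with $x$ by at most $r_j\|Ax\|_\infty=r_j/\kappa$. Thus
$$\|x-x_k\|_2\ge\langle x-x_k,x\rangle\ge1-\sqrt k/\kappa,$$
and halving the error requires $k\ge\kappa^2/4$.

(ii) Let $\kappa=mK_{2/3}=\sup\|y\|_{2/3}/\|y\|_Q$. By (2),
$$\|y\|_Q\ge\sigma_{\min}(D_\pi A)\,\|D_\pi^{-1}y\|_2\ge\sigma_{\min}(D_\pi A)\,\|y\|_{2/3},$$
which is the upper bound.

For the lower bound, let $f_i$ be the columns of $Q^{-1/2}$, and let $X$ range over positive semidefinite matrices of trace 1. The minimax theorem and Hölder's inequality give
$$\inf_\pi\sigma_{\min}(D_\pi A)^{-2}=\inf_\pi\max_X\sum_i\frac{\langle f_i,Xf_i\rangle}{\pi_i^2}=\max_X\Big(\sum_i\langle f_i,Xf_i\rangle^{1/3}\Big)^3.$$
Let $g$ be a centered Gaussian vector with covariance $X$. Let $\gamma=2^{1/3}\Gamma(5/6)/\Gamma(1/2)>0.8$, where $\Gamma$ is Euler's function, be the absolute moment of order $2/3$ of a standard Gaussian. Then
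$$\gamma\sum_i\langle f_i,Xf_i\rangle^{1/3}=\mathbb E\|Q^{-1/2}g\|_{2/3}^{2/3}\le\kappa^{2/3}\,\mathbb E\|g\|_2^{2/3}\le\kappa^{2/3}.$$
Therefore $\sup_\pi\sigma_{\min}(D_\pi A)\ge\gamma^{3/2}/\kappa>0.71/\kappa$. $\square$
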